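# Ensemble size bounds for prior-driven balancing of stable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior-driven balanced truncation reduces the forward model of a linear Gaussian smoothing problem by balancing a system whose input matrix is a square root of the prior covariance. We ask how many samples are needed when this covariance is replaced by the empirical covariance of an ensemble. We consider stable, observable systems with $q$ outputs, infinite-horizon Gramians, and independent draws from the Gaussian prior. For any fixed relative accuracy and confidence, we show that
$$O\big(q\log(e+\sigma_1^2/\lambda)+\log(1+d_\lambda)\big)$$
draws recover all Hankel singular values above a level $\sqrt\lambda$. Here $\sigma_1$ is the largest Hankel singular value and $d_\lambda$ is the effective dimension at that level. The bound does not involve the state dimension, the rank of the prior, or spectral gaps, and it can be exponentially smaller than the number of singular values recovered. Two examples show that neither term can be reduced in the worst case. We also bound the posterior error when a reduced model built from such an ensemble is used with the true prior.

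## 1. Introduction

In a Bayesian smoothing problem, the initial state of a dynamical system is inferred from noisy measurements of its later output. For linear dynamics with Gaussian prior and noise, the posterior is known in closed form. Evaluating it requires simulations of the system, so a high-dimensional system is usually replaced by a reduced one.

Prior-driven balanced truncation (PD-BT) [10] constructs the reduced system from the observability Gramian and from the reachability Gramian of an auxiliary system driven by a square root of the prior covariance. König and Lie [9] identified the sampled impulse response of this system with a square root of the prior-preconditioned Hessian, and derived posterior error bounds from that identity.

In the first experiment of [9], the prior covariance of a 270-dimensional state is the empirical covariance of 90 Gaussian draws. The analysis treats this matrix as given, so it concerns only initial states in the span of the ensemble. The authors also report that different ensembles produce similar results [9, Remark 5.1]. This suggests a question: *how large must an ensemble be for PD-BT to behave as it would for the distribution from which the ensemble was drawn?* The question also matters when the prior is known, because the cost of low-rank Lyapunov solvers grows with the number of inputs.

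One might expect that a reduced model of order $r$ needs at least $r$ members. We show that it can need far fewer.

### 1.1. Contributions

All results concern stable, observable systems, infinite-horizon Gramians, and independent Gaussian draws.

First, we prove a relative error bound for the ensemble reachability Gramian (Theorem 3.1). At fixed accuracy and confidence, the required ensemble size is a sum of two terms. One is the number of outputs times the logarithm of the range of Hankel singular values (HSVs) to be resolved. The other is the logarithm of their effective number.

Second, we bound the posterior error of the reduced model under the true prior (Theorems 4.3 and 4.4). Let $\tau>0$ be the sum of the HSVs of the true prior-driven system beyond the $r$th, and let $\nu=q\log(e+\sigma_1^2/\tau^2)$. Then $O(\nu+\log(r+1))$ members suffice. For equidistant observations and the corresponding discrete-time Gramians, the expected Kullback–Leibler error of the posterior is at most $20\nu\tau^2$, with high probability over the ensemble.

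Third, we show that both terms in Theorem 3.1 are necessary in the worst case (Theorem 5.3). Below either threshold, there are systems for which an HSV is underestimated by a factor exponential in the ratio of the threshold to the ensemble size.

### 1.2. Related literature

Balancing was adapted to Bayesian smoothing in [17] and to singular priors in [10]. The closest posterior error bounds are those of [9], and those of [11] for static problems. These bounds treat the prior covariance as exact.

Sampling errors in balancing are usually discussed through general results on sample covariances; see [14], and see [23] for a randomized snapshot method. Such results require a sample size of the order of an effective rank [8]. Likewise, a randomized range finder needs at least $r$ samples to find $r$ directions [6].

Structure is known to reduce sample sizes in other problems. Logarithmically many samples estimate a Toeplitz covariance with an error that is small relative to its norm [3]. Krylov methods compute low-rank approximations from one random vector, with bounds that depend on singular value gaps [12]. Our ensemble acts on the Hankel operator as a block diagonal sketch with one repeated block. For such sketches, [2] gives restricted isometry bounds in which a coherence parameter is multiplied by logarithmic factors. We bound the analogous parameter for every system with $q$ outputs, and we use the Hankel structure to make the logarithm additive. To our knowledge, no relative error bound of this kind was available for HSVs.

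Several ideas in the proofs are borrowed:

- We use the reproducing kernel thesis of Bonsall in the form given by Treil [22]. Its system-theoretic counterpart is the Weiss conjecture for contraction semigroups [7].
- Schatten exponents of logarithmic size are used as in [13].
- Weights are obtained from a vector-valued inequality following Maurey and Rubio de Francia [18].
- Repeated halving of a sample is a classical device; see [21].
- The storage function in Lemma 4.1 comes from time-domain proofs of the balanced truncation error bound, such as [19].

### 1.3. Outline

Section 2 describes the setting. Section 3 states the ensemble size bound, and Section 4 applies it to posteriors. Section 5 contains the lower bounds. We discuss other balancing methods in Section 6 and conclude in Section 7. Appendices A and B prove Theorem 3.1.

### 1.4. Notation

We write $\|\cdot\|_p$ for the $p$-Schatten norm, so $\|\cdot\|_F=\|\cdot\|_2$ and $\|\cdot\|_\infty$ is the operator norm. The Euclidean norm is $|\cdot|$, the $L_2$ or $\ell_2$ norm of a signal is $\|\cdot\|$, and $\preceq$ is the Loewner order. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

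## 2. Preliminaries

### 2.1. Setting

**Assumption 2.1.** All eigenvalues of $A\in\mathbb R^{d\times d}$ have negative real part, $C\in\mathbb R^{q\times d}$, and $(A,C)$ is observable. The unknown is $\mathbf p\sim\mathcal N(0,\Gamma_{\rm pr})$, where $\Gamma_{\rm pr}=LL^\top$ may be singular. The data are
$$\mathbf m_k=Ce^{At_k}\mathbf p+\boldsymbol\zeta_k,\qquad 0<t_1<\dots<t_n,$$
where the $\boldsymbol\zeta_k\sim\mathcal N(0,I_q)$ are independent of each other and of $\mathbf p$.

A general noise covariance $\Gamma_\epsilon\succ0$ is covered by replacing $C$ with $\Gamma_\epsilon^{-1/2}C$. The forward map $G$ has block rows $Ce^{At_k}$. The prior-driven system $(A,L,C)$ has impulse response $h(t)=Ce^{At}L$ and Gramians
$$P=\mathcal P(\Gamma_{\rm pr}),\qquad \mathcal P(X):=\int_0^\infty e^{At}Xe^{A^\top t}dt,\qquad Q=\int_0^\infty e^{A^\top t}C^\top Ce^{At}dt\succ0 .$$
Its HSVs $\sigma_1\ge\dots\ge\sigma_d\ge0$ are the square roots of the eigenvalues of $PQ$. We set $\sigma_k=0$ for $k>d$.

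### 2.2. Prior-driven balancing from an ensemble

Let $\mathbf p_i=L\xi_i$, where $\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors, independent of the unknown and the data. Define
$$\Gamma_N=\frac1N\sum_{i=1}^N\mathbf p_i\mathbf p_i^\top,\qquad \widehat P=\mathcal P(\Gamma_N),\qquad \Omega_N=N^{-1/2}[\xi_1,\dots,\xi_N].$$
The centered empirical covariance of $N+1$ draws has the same law as $\Gamma_N$. The ensemble-driven system has impulse response $h\Omega_N$, and we denote its HSVs by $\hat\sigma_k$.

To reduce it, choose coordinates in which $Q=I$ and $\widehat P=\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_d^2)$. Let $A_r$ be the leading $r\times r$ block of $A$, and let $C_r$ consist of the first $r$ columns of $C$. The reduced forward map $\widehat G$ has block rows $C_re^{A_rt_k}[I_r,0]$. If $\hat\sigma_r>0$, this is the PD-BT map of [9, 10] for the covariance $\Gamma_N$, because the bases differ only by a diagonal scaling. Ties among the HSVs may be broken arbitrarily.

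For $\lambda>0$, let $P_\lambda=P+\lambda Q^{-1}$ and $\widehat P_\lambda=\widehat P+\lambda Q^{-1}$. The two Lyapunov equations give
$$AP_\lambda+P_\lambda A^\top=-LL^\top-\lambda Q^{-1}C^\top CQ^{-1}.\tag{2.1}$$
We measure the sampling error by
$$\Delta_\lambda=\big\|P_\lambda^{-1/2}(\widehat P-P)P_\lambda^{-1/2}\big\|_\infty ,$$
which does not depend on the state coordinates. In coordinates with $Q=I$, monotonicity of eigenvalues shows that
$$|\hat\sigma_k^2-\sigma_k^2|\le\Delta_\lambda(\sigma_k^2+\lambda)\qquad\text{for all }k.\tag{2.2}$$

### 2.3. Discrete time

Let $(T,L,C_0)$ be an observable discrete-time system, where $T$ has spectral radius less than one. Its Gramians are
$$P=\sum_{k\ge0}T^kLL^\top(T^\top)^k,\qquad Q=\sum_{k\ge0}(T^\top)^kC_0^\top C_0T^k .$$
For every $L$, these are also the Gramians of the stable continuous-time system
$$\big((T+I)^{-1}(T-I),\ \sqrt2\,(T+I)^{-1}L,\ \sqrt2\,C_0(T+I)^{-1}\big).\tag{2.3}$$
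Statements about $\Delta_\lambda$ and the HSVs therefore transfer between the two settings.

## 3. Relative error of the ensemble Gramian

The ensemble size is governed by
$$\nu_\lambda=q\log\Big(e+\frac{\sigma_1^2}{\lambda}\Big),\qquad d_\lambda=\sum_{k}\frac{\sigma_k^2}{\sigma_k^2+\lambda}.$$

**Theorem 3.1.** There is an absolute constant $c_0$ with the following property. Let Assumption 2.1 hold, let $\lambda>0$, and let $\varepsilon,\delta\in(0,\frac12]$. If
$$N\ge \frac{c_0}{\varepsilon^{2}}\Big(\nu_\lambda\log^2\frac1\varepsilon+\log\frac{1+d_\lambda}{\delta}\Big),\tag{3.1}$$
then $\Delta_\lambda\le\varepsilon$ with probability at least $1-\delta$. On this event, $|\hat\sigma_k^2/\sigma_k^2-1|\le2\varepsilon$ whenever $\sigma_k^2\ge\lambda$.

We prove Theorem 3.1 in Appendix B.

The theorem applies even when $\Gamma_N$ is a poor estimate of $\Gamma_{\rm pr}$. For example, if $\sigma_k=k^{-\alpha}$ with fixed $\alpha>1/2$, then $O(q\log r)$ members recover the first $r\geq2$ HSVs to a fixed relative accuracy. No normality or eigenvalue separation is required of $A$.

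The proof shows that, at each frequency, only about $\nu_\lambda$ input directions matter, up to a logarithmic factor. These directions vary with the frequency and together may span the whole input space. A Gaussian ensemble preserves the directions belonging to one frequency with very high probability. Preserving them at all relevant frequencies then costs only an additive logarithm.

## 4. Posterior error bounds for ensemble-based balancing

In this section the ensemble is used only to construct $\widehat G$. Let $\pi^{\mathbf m}$ and $\hat\pi^{\mathbf m}$ be the posteriors obtained from $G$ and $\widehat G$, both with the true prior $\mathcal N(0,\Gamma_{\rm pr})$.

The joint laws of $(\mathbf p,\mathbf m)$ under the two forward maps have Kullback–Leibler divergence $\frac12\mathbb E|(G-\widehat G)\mathbf p|^2$. The chain rule therefore gives the standard estimate
$$\mathbb E_{\mathbf m}\,\mathrm{KL}(\pi^{\mathbf m}\,\|\,\hat\pi^{\mathbf m})\le\tfrac12\|(G-\widehat G)L\|_F^2,\tag{4.1}$$
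where $\mathbf m$ follows the exact model. By [9, Theorem 3.1], the same norm also controls the errors in the posterior mean and covariance.

We treat continuous and discrete time together, in the coordinates of Section 2.2. In discrete time, $A$ and $C$ stand for $T$ and $C_0$ in the next two results. Let $\mathcal O_k$ map $x\in\mathbb R^d$ to the output of $(A_k,C_k)$ started from the first $k$ coordinates of $x$. Set $\mathcal E=\mathcal O_d-\mathcal O_r$.

**Lemma 4.1.** We have $\|\mathcal E\|_\infty\le2$ and $\|\mathcal E\widehat P^{1/2}\|_\infty\le2\sum_{k>r}\hat\sigma_k$.

*Proof.* Consider continuous time first. Both Gramians are diagonal, so their leading blocks satisfy
$$A_k+A_k^\top=-C_k^\top C_k,\qquad A_k\widehat P_k+\widehat P_kA_k^\top\preceq0 .$$
The first relation gives $\|\mathcal O_k\|_\infty\le1$, which proves the first claim. For the second, it suffices to show that
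$$\|(\mathcal O_k-\mathcal O_{k-1})\widehat P^{1/2}\xi\|\le2\hat\sigma_k|\xi|\qquad\text{for all }\xi\in\mathbb R^d.$$
If $\hat\sigma_k=0$, the left side vanishes, because the range of $\widehat P$ is $A$-invariant and lies in the span of the first $k-1$ coordinates.

Otherwise let $D=\hat\sigma_k^2\widehat P_k^{-1}$. Then $DA_k+A_k^\top D\preceq0$ and $De_k=e_k$. Let $x(t)$ and $z(t)$ be the states of the truncations of orders $k$ and $k-1$, with $z$ padded by a final zero. Then $\dot z=A_kz-we_k$, where $w=e_k^\top A_kz$. The function
$$S=|x-z|^2+(x+z)^\top D(x+z)$$
satisfies
$$\dot S\le-|C_k(x-z)|^2+2w(x_k-z_k)-2w(x_k+z_k)=-|C_k(x-z)|^2 .$$
Its initial value is $S(0)=4\hat\sigma_k^2\sum_{i<k}\xi_i^2+2\hat\sigma_k^2\xi_k^2\le4\hat\sigma_k^2|\xi|^2$. Integration proves the claim.

In discrete time, the leading blocks satisfy $A_k^\top A_k+C_k^\top C_k\preceq I$ and $A_k\widehat P_kA_k^\top\preceq\widehat P_k$. The latter gives $A_k^\top DA_k\preceq D$. With $x^+=A_kx$ and $z^+=A_kz-we_k$, expansion yields
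$$S^+=|A_k(x-z)|^2+(x+z)^\top A_k^\top DA_k(x+z)-2w^2\le S-|C_k(x-z)|^2 .$$
We conclude by summation. ∎

Lemma 4.1 describes the error on the ensemble. Theorem 3.1 transfers this information to the true prior.

**Proposition 4.2.** Let $1\le r<d$, $\tau=\sum_{k>r}\sigma_k>0$, $\nu=q\log(e+\sigma_1^2/\tau^2)$, and $\delta\in(0,\frac12]$. There is an absolute constant $c_1$ such that, if
$$N\ge c_1\Big(\nu+\log\frac{r+1}{\delta}\Big),\tag{4.2}$$
then with probability at least $1-\delta$,
$$\|\mathcal EL\|_F^2\le40\,b\,\tau^2,\qquad b:=\operatorname{tr}\big[(P+\tau^2Q^{-1})^{-1}\Gamma_{\rm pr}\big].$$

*Proof.* Take $\lambda=\tau^2$. Then $d_\lambda\le r+1$. By Theorem 3.1, $P_\lambda\preceq2\widehat P_\lambda$ with probability at least $1-\delta/2$.

Next we bound $\hat\tau=\sum_{k>r}\hat\sigma_k$, in fixed coordinates with $Q=I$. Let $\mathcal R$ be the reachability operator of the prior-driven system, so that $\mathcal R\mathcal R^*=P$. Let $\Pi$ be the orthogonal projector onto the last $d-r$ eigenvectors of $P$. For a constant matrix $\Xi$, acting pointwise in time, set $f(\Xi)=\|\Pi\mathcal R\Xi\|_1$. This is a seminorm, and $f(\Xi)\le\tau\|\Xi\|_\infty$.

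The singular values of $\mathcal R\Omega_N$ are the $\hat\sigma_k$, so the Eckart–Young–Mirsky theorem gives $\hat\tau\le f(\Omega_N)$. Concavity of $X\mapsto\operatorname{tr}X^{1/2}$ gives
$$\mathbb Ef(\Omega_N)=\mathbb E\operatorname{tr}(\Pi\widehat P\Pi)^{1/2}\le\tau .$$
By Gaussian concentration, $\mathbb P(\hat\tau>2\tau)\le e^{-N/2}\le\delta/2$.

On the intersection of the two good events, Lemma 4.1 yields
$$\|\mathcal EP_\lambda^{1/2}\|_\infty^2\le2\big(\|\mathcal E\widehat P^{1/2}\|_\infty^2+\lambda\|\mathcal E\|_\infty^2\big)\le2(16\tau^2+4\tau^2).$$
Finally, $\|\mathcal EL\|_F\le\|\mathcal EP_\lambda^{1/2}\|_\infty\|P_\lambda^{-1/2}L\|_F$. ∎

For the model built from the exact Gramian, the same argument gives $8b\tau^2$. Using an ensemble of size (4.2) thus costs a factor of five in this bound.

**Theorem 4.3 (PD-BT from an ensemble).** Let Assumption 2.1 and the hypotheses of Proposition 4.2 hold. Then $b\le2|\operatorname{tr}A|$. With probability at least $1-\delta$ over the ensemble, for all observation times,
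$$\|(G-\widehat G)L\|_F^2\le40\,\kappa\, b\,\tau^2,\qquad \mathbb E_{\mathbf m}\,\mathrm{KL}(\pi^{\mathbf m}\|\hat\pi^{\mathbf m})\le20\,\kappa\, b\,\tau^2,$$
where $\kappa=4n|\operatorname{tr}A|$. If each $t_k$ is drawn uniformly from $((k-1)\Delta t,k\Delta t]$, independently of the ensemble, then both bounds hold on average over the times with $\kappa=1/\Delta t$.

*Proof.* Multiplying (2.1) by $P_\lambda^{-1}$ and taking the trace gives the bound on $b$. By (4.1) and Proposition 4.2, it remains to show that $\sum_k|y(t_k)|^2\le\kappa\|y\|^2$ for each column $y$ of $\mathcal EL$. For the random times, this holds on average by integration.

For fixed times, let $\mathcal Y\subset L_2$ be the sum of the ranges of $\mathcal O_d$ and $\mathcal O_r$. This space is invariant under left shifts and under differentiation $\partial$. The eigenvalues of $\partial|_{\mathcal Y}$, with multiplicity, are among those of $\operatorname{diag}(A,A_r)$, all of which have nonpositive real part. Also $|\operatorname{tr}A_r|=\frac12\|C_r\|_F^2\le|\operatorname{tr}A|$. For an orthonormal basis $(y_i)$ of $\mathcal Y$, we obtain
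$$\sum_i|y_i(0)|^2=-2\sum_i\langle\partial y_i,y_i\rangle\le4|\operatorname{tr}A| .$$
By the Cauchy–Schwarz inequality and shift invariance, $|y(t)|^2\le4|\operatorname{tr}A|\,\|y\|^2$ for all $y\in\mathcal Y$ and $t\ge0$. ∎

For equidistant observations, the factors $\kappa$ and $b$ can be avoided by balancing the sampled system.

**Theorem 4.4 (Sampled Gramians).** Let Assumption 2.1 hold with $t_k=k\Delta t$. Set $T=e^{A\Delta t}$ and suppose that $(T,C)$ is observable. Define the Gramians, $\tau$, $\nu$, and the truncation using the discrete-time system $(T,L,CT)$, so that $\widehat G$ has block rows $(CT)_rT_r^{k-1}[I_r,0]$. Under the hypotheses of Proposition 4.2, with probability at least $1-\delta$ over the ensemble, for every $n$,
$$\|(G-\widehat G)L\|_F^2\le40\,\nu\tau^2,\qquad \mathbb E_{\mathbf m}\,\mathrm{KL}(\pi^{\mathbf m}\|\hat\pi^{\mathbf m})\le20\,\nu\tau^2 .$$

*Proof.* The matrix $(G-\widehat G)L$ consists of the first $n$ block rows of $\mathcal EL$. Let $(A',L',C')$ be the system (2.3) with $C_0=CT$. Then $\sqrt2(I-A')^{-1}L'=L$, so Lemma A.1 with $z=1$ gives $b\le\nu$. Now apply Proposition 4.2 and (4.1). ∎

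## 5. Examples and lower bounds

### 5.1. Two test systems

The first system accounts for the term $\nu_\lambda$ in (3.1).

**Proposition 5.1 (Damped delay lines).** Let $q\ge1$, let $\ell\ge2$ be even, and let $d=q\ell$. There is a system satisfying Assumption 2.1, with $\sigma_1^2\le4/3$ and $\sigma_d^2=4^{1-\ell}$, such that for every $N$,
$$\mathbb E\min_{k\le d}\frac{\hat\sigma_k^2}{\sigma_k^2}\le\frac83\,2^{-\lfloor q\ell/(2N)\rfloor}.$$

*Proof.* Let $S$ be the $\ell\times\ell$ matrix with ones on the superdiagonal and zeros elsewhere. Apply (2.3) to $T=\frac12S\otimes I_q$, $L=I_d$, and $C_0=e_1^\top\otimes I_q$. Then
$$Q=\operatorname{diag}(4^{1-i})_{i=1}^\ell\otimes I_q,\qquad P=\operatorname{diag}\Big(\sum_{k=0}^{\ell-i}4^{-k}\Big)_{i=1}^\ell\otimes I_q .$$
This gives the stated HSVs and $I\preceq P\preceq\frac43I$.

We have $\widehat P=\sum_kT^kW(T^\top)^k$, where $W=\Omega_N\Omega_N^\top$. Let $j=\lfloor d/(2N)\rfloor$. The terms with $k<j$ sum to a matrix of rank at most $d/2$. The remaining terms have total trace at most $\frac434^{-j}\operatorname{tr}W$. This number therefore bounds the sum of the $d/2$ smallest eigenvalues of $\widehat P$. The other eigenvalues sum to at most $\frac43\operatorname{tr}W$. The arithmetic–geometric mean inequality, applied to each half, gives
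$$\min_k\frac{\hat\sigma_k^2}{\sigma_k^2}\le\Big(\frac{\det\widehat P}{\det P}\Big)^{1/d}\le\frac{8}{3}\,2^{-j}\,\frac{\operatorname{tr}W}{d}.$$
Since $\mathbb E\operatorname{tr}W=d$, the claim follows. ∎

The second system accounts for the term $\log(1+d_\lambda)$.

**Proposition 5.2 (Separated time scales).** For every $d\ge2$, there is a system satisfying Assumption 2.1, with $q=1$ and $\frac59\le\sigma_d^2\le\sigma_1^2\le\frac{13}9$, such that for $N\le\log_2d$,
$$\mathbb P\big(\hat\sigma_d^2/\sigma_d^2\le12\,d^{-2/N}\big)\ge\tfrac12 .$$

*Proof.* Let $a_k=100^k$, $A=-\operatorname{diag}(a_k)$, $L=\operatorname{diag}(\sqrt{2a_k})$, and $C=(\sqrt{2a_1},\dots,\sqrt{2a_d})$. Then $P=I$, $Q_{kk}=1$, and $0<Q_{jk}\le2\cdot10^{-|j-k|}$. Hence $\|Q-I\|_\infty\le4/9$, which gives the bounds on the HSVs and
$$\hat\sigma_d^2/\sigma_d^2\le\tfrac{13}{5}\lambda_{\min}(\widehat P)\le3\min_k\widehat P_{kk}.$$
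The $\widehat P_{kk}$ are independent with law $\chi_N^2/N$. A standard Gaussian variable $g$ satisfies $\mathbb P(g^2\le t)\ge\sqrt t/2$ for $0\le t\le1$. For $t=4d^{-2/N}\le1$, it follows that $\mathbb P(\widehat P_{kk}\le t)\ge1/d$. The minimum is therefore at most $t$ with probability at least $1-e^{-1}$. ∎

### 5.2. The worst-case ensemble size

**Theorem 5.3.** Let $q\ge1$, let $\ell\ge2$ be even, and let $D\ge q\ell$ be an integer. Consider all pairs consisting of a system satisfying Assumption 2.1, with at most $q$ outputs, and a level $\lambda$ with $\sigma_1^2/\lambda\le4^\ell$ and $d_\lambda\le D$. Let $N_*$ be the least $N$ such that $\mathbb P(\Delta_\lambda\le\frac14)\ge\frac23$ for all these pairs. Then
$$\tfrac1{10}(q\ell+\log D)\le N_*\le c\,(q\ell+\log D).$$

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, use the two systems above with $\lambda=\sigma_d^2$, taking $d=D$ in the second. Both belong to the class. By (2.2), $\Delta_\lambda\le\frac14$ implies $\hat\sigma_k^2\ge\sigma_k^2/2$ for all $k$.

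In Proposition 5.1, the expectation is then at least $1/3$, which forces $N_*>q\ell/8$. In Proposition 5.2, either $N_*>\log_2D$ or $12D^{-2/N_*}\ge\frac12$. In both cases $N_*\ge\frac12\log D$. Thus $q\ell+\log D\le10N_*$. ∎

*Remark 5.4.* In the first example, with $\lambda=\sigma_d^2$, we have $W-I=(\widehat P-P)-T(\widehat P-P)T^\top$ and $P_\lambda\preceq\frac73I$. Hence $\Delta_\lambda\ge\frac13\|W-I\|_\infty$. Since $\mathbb E\|W-I\|_F^2=d(d+1)/N$, we get $\mathbb E\Delta_\lambda^2\ge q\ell/(9N)$. The mean square error therefore cannot decay faster than $\nu_\lambda/N$ in general. We do not know whether the factor $\log^2(1/\varepsilon)$ in (3.1) is needed.

## 6. Discussion of other balancing methods

The likelihood-informed method of [17] uses the prior covariance itself as the reachability Gramian. With an ensemble of size $N$, it has at most $N$ nonzero HSVs, so recovering $r$ of them requires $N\ge r$. In contrast, PD-BT recovers all $d$ HSVs of the system in Proposition 5.2 from $O(\log d)$ members. The saving arises because PD-BT propagates each member through the dynamics.

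The saving concerns the construction of the forward model. If $\Gamma_N$ is also used as the prior, then the posterior is supported on the span of the ensemble, whatever the forward model. Theorems 4.3 and 4.4 make no claim about that posterior.

Our argument does not cover the time-limited method of [9]. The Lyapunov equations for time-limited Gramians have indefinite right-hand sides, whereas Lemmas A.1 and A.2 use their sign.

## 7. Conclusion

For stable, observable systems and Gaussian ensembles, we determined the worst-case ensemble size for approximating the prior-driven reachability Gramian at fixed accuracy, up to absolute constants, over the classes in Theorem 5.3. It is linear in the number of outputs and logarithmic in the range and effective number of the HSVs. Reduced models built from such ensembles satisfy posterior error bounds under the true prior.

We have not tracked the constant $c_0$, so the results give a scaling law and do not certify a particular ensemble size. Non-Gaussian ensembles and time-limited Gramians remain open.

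## Appendix A. Auxiliary results

Integrals without limits are over $\omega\in\mathbb R$ with measure $d\omega/2\pi$. The Hardy space $H^2$ consists of the transforms $\int_0^\infty v(t)e^{-i\omega t}dt$ with $v\in L_2$. Let $\Pi_+$ be the orthogonal projector onto $H^2$, and let $\Pi_-=I-\Pi_+$. Both act entrywise on matrix functions. We write $\|V\|_{(p)}^2=\int\|V(\omega)\|_p^2$.

We use the following published results. The first two are usually stated on the circle. The Cayley transform carries them to the line with the same constants.

**(F1)** Let $\Phi$ be a bounded matrix function, and let $u_z(\omega)=\sqrt{2\operatorname{Re}z}/(z+i\omega)$. Suppose that $\|\Pi_-(\Phi u_z)\|_{(2)}\le a$ whenever $\operatorname{Re}z>0$. Then there is a function $\Psi$ with $\|\Psi(\omega)\|_F\le2\sqrt e\,a$ almost everywhere and $\Pi_-(\Psi u)=\Pi_-(\Phi u)$ for all scalar $u\in H^2$. This is [22, Theorem 1.1], applied with values in the Hilbert space of matrices, followed by the vector-valued Nehari theorem [15, Chapter 2].

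**(F2)** For $4\le p<\infty$ and matrix functions of any size, $\|\Pi_\pm V\|_{(p)}\le cp\,\|V\|_{(p)}$. The bound $cp$ with integrability exponent $p$ in place of $2$ is the noncommutative Riesz theorem [16, Section 8]. The Calderón–Zygmund decomposition then gives weak type $(1,1)$ with constant $cp$, and Marcinkiewicz interpolation gives the stated form.

**(F3)** For any $K$ integrable real functions, there is a quadrature rule with at most $K$ nodes and positive weights that integrates all of them exactly. This is Richter's theorem [20, Chapter 1].

**(F4)** For every $k$, a real stable system has a real stable approximation of order at most $k$ whose error in the Hankel operator norm is $\sigma_{k+1}$. This is the Adamjan–Arov–Kreĭn theorem in the form of [5].

**(F5)** If $Z$ has independent standard Gaussian entries and $S$ is real symmetric, then $\mathbb E\|SZS\|_\infty\le2\|S\|_\infty\|S\|_F$ [6, Section 10]. If $f$ is 1-Lipschitz for the Frobenius norm, then $\mathbb Ee^{\theta(f(Z)-\mathbb Ef(Z))}\le e^{\theta^2/2}$ [1, Chapter 5].

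In Lemmas A.1–A.3, $(A,C)$ is as in Assumption 2.1, and $B\in\mathbb R^{d\times s}$ is arbitrary; $s$ may exceed $d$. The quantities $P$, $P_\lambda$, and $\sigma_k$ refer to $(A,B,C)$. We fix a number
$$\nu\ge\max\{1,\ q\log(1+\sigma_1^2/\lambda)\}.$$
The first lemma is the only place where the number of outputs is used.

**Lemma A.1.** If $\operatorname{Re}z>0$, then $2\operatorname{Re}z\,\|P_\lambda^{-1/2}(zI-A)^{-1}B\|_F^2\le\nu$.

*Proof.* The statement does not depend on the coordinates, so assume $Q=I$. Let $T=(\bar zI+A)(zI-A)^{-1}$ and $X=\sqrt{2\operatorname{Re}z}\,(zI-A)^{-1}B$. For every Hermitian $M$,
$$M-TMT^*=-2\operatorname{Re}z\,(zI-A)^{-1}(AM+MA^\top)(zI-A)^{-*}.$$
Taking $M=P$ gives $P-TPT^*=XX^*$. Taking $M=I$ and using $A+A^\top=-C^\top C$ shows that $I-TT^*$ has rank at most $q$. Thus $T^*$ is isometric on a subspace of codimension at most $q$. By the Courant–Fischer theorem, the $k$th largest eigenvalue of $TPT^*$ is at least $\sigma_{k+q}^2$.

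For $0\preceq Y\preceq I$ we have $\det(I-Y)\le e^{-\operatorname{tr}Y}$. With $Y=P_\lambda^{-1/2}XX^*P_\lambda^{-1/2}$, this gives
$$e^{-\operatorname{tr}Y}\ge\frac{\det(TPT^*+\lambda I)}{\det(P+\lambda I)}\ge\prod_{k=1}^d\frac{\sigma_{k+q}^2+\lambda}{\sigma_k^2+\lambda}=\prod_{k=1}^q\frac{\lambda}{\sigma_k^2+\lambda}\ge e^{-\nu}.\qquad∎$$

We now use coordinates in which $P_\lambda=I$, and set $F(\omega)=B^\top(i\omega I-A^\top)^{-1}$. The entries of $F$ lie in $H^2$. By Plancherel's theorem, for every constant $s\times s$ matrix $E$,
$$\int F^*EF=\mathcal P(BEB^\top),\qquad\text{and}\qquad\int F^*F=P\preceq I.\tag{A.1}$$

**Lemma A.2.** For all $M\in\mathbb C^{d\times d}$,
$$\|FM\|_{(1)}^2\le\rho\,\|M\|_F^2,\qquad\rho:=c\,\nu\log^2(e+s/\nu).$$

*Proof.* By (2.1), $A+A^\top=-\tilde B\tilde B^\top$, where $\tilde B=[B,\sqrt\lambda\,Q^{-1}C^\top]$. It follows that
$$\int_0^\infty e^{A^\top t}\tilde B\tilde B^\top e^{At}dt=I,$$
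and that $I-\tilde B^\top(-i\omega I-A)^{-1}\tilde B$ is unitary. In particular,
$$\Phi(\omega):=\tilde B^\top(-i\omega I-A)^{-1}B\qquad\text{satisfies}\qquad\|\Phi(\omega)\|_\infty\le2 .$$

Let $V\in H^2$ be a matrix function with $s$ rows, and let $v$ be its inverse transform. Then $\Pi_-(\Phi V)$ is the transform of
$$t\mapsto\tilde B^\top e^{-At}\int_0^\infty e^{At'}Bv(t')\,dt',\qquad t<0 .$$
Hence
$$\|\Pi_-(\Phi V)\|_{(2)}=\Big\|\int_0^\infty e^{At'}Bv(t')\,dt'\Big\|_F=\Big\|\int F^*V\Big\|_F.\tag{A.2}$$
For $V=u_zI_s$, Lemma A.1 bounds this quantity by $\sqrt\nu$. By (F1), there is a function $\Psi$ with $\|\Psi(\omega)\|_F\le2\sqrt{e\nu}$ and $\Pi_-(\Psi V)=\Pi_-(\Phi V)$. The last identity holds for every matrix function $V\in H^2$, because it holds entry by entry.

Let $p\ge4$, $1/a=1/2-1/p$, and $\theta=2/(p-2)$. Then $1/a=(1-\theta)/2+\theta/p$. For $Y=\Pi_-(\Phi V)$, Hölder's inequality gives
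$$\|Y\|_{(2)}^2=\int\operatorname{tr}(Y^*\Psi V)\le2\sqrt{e\nu}\,\|Y\|_{(a)}\|V\|_{(p)}\le2\sqrt{e\nu}\,\|Y\|_{(2)}^{1-\theta}\|Y\|_{(p)}^{\theta}\|V\|_{(p)} .$$
By (F2) and the bound on $\Phi$, we have $\|Y\|_{(p)}\le cp\|V\|_{(p)}$. Since $1/(1+\theta)=1-2/p$ and $(cp)^{2/p}$ is bounded, we obtain
$$\|Y\|_{(2)}\le c\,\nu^{1/2-1/p}\|V\|_{(p)}.\tag{A.3}$$

Now let $V$ be any square integrable $s\times d$ function. Then $\int F^*V=\int F^*\Pi_+V$, and (F2) gives $\|\Pi_+V\|_{(p)}\le cp\,s^{1/p}\|V\|_{(\infty)}$. By (A.2) and (A.3),
$$\Big\|\int F^*V\Big\|_F\le cp\sqrt\nu\,(s/\nu)^{1/p}\|V\|_{(\infty)}.$$
Choose $p=4\log(e+s/\nu)$. The claim follows from the duality formula
$$\|FM\|_{(1)}=\sup_{\|V\|_{(\infty)}\le1}\Big|\operatorname{tr}\Big(M^*\int F^*V\Big)\Big|.\qquad∎$$

The next lemma reduces perturbations of the Gramian to finitely many problems of effective dimension $O(\rho)$.

**Lemma A.3.** There are $K\le(2ds)^2$ real symmetric $s\times s$ matrices $S_l$, with $\|S_l\|_\infty\le1$ and $\|S_l\|_F^2\le3\rho$, such that for every real symmetric $E$,
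$$\big\|P_\lambda^{-1/2}\mathcal P(BEB^\top)P_\lambda^{-1/2}\big\|_\infty\le4\max_{l\le K}\|S_lES_l\|_\infty .$$

*Proof.* Again we may assume $P_\lambda=I$. Let $\mathcal D$ be the compact convex set of Hermitian $d\times d$ matrices $D\succeq0$ with trace one. Let $\mathcal W$ be the convex set of bounded measurable functions $W(\omega)\succ0$, of size $s\times s$, with $\operatorname{tr}W(\omega)^{-1}\le1$ for all $\omega$. The function
$$\phi(D,W)=\int\operatorname{tr}(WFDF^*)$$
is affine in each argument and continuous in $D$.

Fix $D$. Put $Y=(FDF^*)^{1/2}$ and $Y'=Y+s^{-1}(\operatorname{tr}Y)I$. Define $W=(\operatorname{tr}Y')(Y')^{-1}$ where $Y\ne0$, and $W=sI$ elsewhere. Then $W\preceq2sI$ and $W\in\mathcal W$. Moreover,
$$\operatorname{tr}(WY^2)\le2(\operatorname{tr}Y)^2=2\|FD^{1/2}\|_1^2 .$$
By Lemma A.2, $\max_D\inf_W\phi\le2\rho$. The minimax theorem [4] therefore provides one $W\in\mathcal W$ with $\int F^*WF\preceq3\rho I$.

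Let $R_0=(I+W/(3\rho))^{-1}$, and let $R=(R_0+\overline{R_0})/2$ be its entrywise real part. Then $0\prec R\preceq I$, $\operatorname{tr}R\le3\rho$, and $R^{-1}\preceq2R_0^{-1}$. With (A.1), this gives
$$\int F^*R^{-1}F\preceq4I .$$

Apply (F3) to the real and imaginary parts of the entries of $F^*R^{-1}F$ and of all products $\overline{F_{ij}}F_{i'j'}$. These are at most $(2ds)^2$ functions. Let $\omega_l$ and $w_l>0$ be the nodes and weights, and set $S_l=R(\omega_l)^{1/2}$. If $\mu=\max_l\|S_lES_l\|_\infty$, then $\pm E\preceq\mu R(\omega_l)^{-1}$ for each $l$. Hence
$$\pm\mathcal P(BEB^\top)=\pm\sum_lw_lF(\omega_l)^*EF(\omega_l)\preceq\mu\int F^*R^{-1}F\preceq4\mu I.\qquad∎$$

**Lemma A.4.** Let $J=\operatorname{diag}(I_N,-I_N)$, let $U$ be Haar distributed on the orthogonal group of order $2N$, and let $S$ be real symmetric with $\|S\|_\infty\le1$. For $t>0$,
$$\mathbb P\Big(\|SUJU^\top S\|_\infty>\sqrt{6/N}\,\big(2\|S\|_F+\sqrt{2t}\big)\Big)\le e^{-t}.$$

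*Proof.* Let $Z$ be a standard Gaussian $2N\times2N$ matrix independent of $U$, and let $X=(Z+Z^\top)/\sqrt2$. Form a diagonal matrix $\Lambda$ by listing the $N$ largest eigenvalues of $X$ in uniformly random order, followed by the others in uniformly random order. Then $U\Lambda U^\top$ has the law of $X$. Since $X$ and $-X$ have the same law, $\mathbb E\Lambda=\alpha J$ for some $\alpha\ge0$.

Let $X_{12}$ be the upper right $N\times N$ block of $X$, which is standard Gaussian. For orthogonal $O$, the matrix $\left[\begin{smallmatrix}0&O\\O^\top&0\end{smallmatrix}\right]$ has the same eigenvalues as $J$. Its trace inner product with $X$ is therefore at most $\operatorname{tr}(\Lambda J)$. Maximizing over $O$ gives $2\|X_{12}\|_1\le\operatorname{tr}(\Lambda J)$. By Hölder's inequality,
$$N\alpha\ge\mathbb E\|X_{12}\|_1\ge\frac{(\mathbb E\|X_{12}\|_2^2)^{3/2}}{(\mathbb E\|X_{12}\|_4^4)^{1/2}}=\frac{N^3}{\sqrt{N^2(2N+1)}} .$$
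Thus $\alpha\ge\sqrt{N/3}$.

Apply Jensen's inequality conditionally on $U$, then use $\|SXS\|_\infty\le\sqrt2\|SZS\|_\infty$ and (F5). For $\theta>0$, this gives
$$\mathbb E\exp\Big(\frac{\theta\alpha}{\sqrt2}\|SUJU^\top S\|_\infty\Big)\le\mathbb E\exp\big(\theta\|SZS\|_\infty\big)\le\exp\big(2\theta\|S\|_F+\theta^2/2\big).$$
Markov's inequality with $\theta=\sqrt{2t}$ completes the proof. ∎

## Appendix B. Proof of the ensemble size bound

We first prove the bound with the state dimension in place of $1+d_\lambda$.

**Proposition B.1.** Let Assumption 2.1 hold, let $\lambda>0$, and let $\varepsilon,\delta\in(0,\frac12]$. If
$$N\ge c\,\varepsilon^{-2}\big(\nu_\lambda\log^2(1/\varepsilon)+\log(d/\delta)\big)$$
for a sufficiently large absolute constant $c$, then $\mathbb P(\Delta_\lambda\le\varepsilon)\ge1-\delta$.

*Proof.* For $j\ge0$, let $N_j=2^jN$ and $M_j=\mathcal P(\Gamma_{N_j})+\lambda Q^{-1}$. Then $M_0=\widehat P_\lambda$, and $M_j\to P_\lambda$ almost surely.

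*One halving step.* Fix $j$ and let $B=L\Omega_{N_{j+1}}$. With $J=\operatorname{diag}(I_{N_j},-I_{N_j})$,
$$\Gamma_{N_{j+1}}=BB^\top,\qquad\Gamma_{N_j}-\Gamma_{N_{j+1}}=BJB^\top .$$
For an independent Haar orthogonal matrix $U$, the matrices $B$ and $BU$ have the same law. Hence $(M_{j+1},M_j-M_{j+1})$ has the same law as $(M_{j+1},\mathcal P(BUJU^\top B^\top))$.

Condition on a value of $B$ for which $M_{j+1}\preceq2P_\lambda$. The largest HSV $\sigma$ of $(A,B,C)$ then satisfies $\sigma^2+\lambda\le2(\sigma_1^2+\lambda)$. Lemma A.3 therefore applies to this system with $\nu=2\nu_\lambda$ and $s=2N_j$. Apply Lemma A.4 to each resulting $S_l$, with
$$t=\log\big((4dN_j)^2\,2^{j+1}/\delta\big).$$
Since $\nu_\lambda\ge1$, we have $\log N_j\le2\nu_\lambda\log^2(e+N_j/\nu_\lambda)$. Also $2^j\le N_j$. A union bound now shows that, for
$$\eta_j=cN_j^{-1/2}\Big(\sqrt{\nu_\lambda}\,\log(e+N_j/\nu_\lambda)+\sqrt{\log(d/\delta)}\Big),$$
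the implication
$$M_{j+1}\preceq2P_\lambda\quad\Longrightarrow\quad(1-\eta_j)M_{j+1}\preceq M_j\preceq(1+\eta_j)M_{j+1}\tag{B.1}$$
fails with probability at most $2^{-j-1}\delta$.

*Combining the steps.* Since $\log(e+2^jx)\le(j+1)\log(e+x)$, we have $\sum_j\eta_j\le c\eta_0$. The function $x^{-1/2}\log(e+x)$ is decreasing, so the hypothesis on $N$ gives $\sum_j\eta_j\le\varepsilon/2\le1/4$.

With probability at least $1-\delta$, (B.1) holds for all $j$ and $M_j\to P_\lambda$. On this event, fix $\gamma\in(0,\frac14]$ and choose $j_0$ with $(1-\gamma)P_\lambda\preceq M_{j_0}\preceq(1+\gamma)P_\lambda$. Because $\frac54e^{1/4}<2$, downward induction shows that the premise of (B.1) holds for all $j<j_0$. Therefore
$$(1-\gamma)(1-\varepsilon/2)P_\lambda\preceq M_0\preceq(1+\gamma)e^{\varepsilon/2}P_\lambda .$$
Letting $\gamma\to0$ gives $\Delta_\lambda\le\varepsilon$. ∎

*Proof of Theorem 3.1.* For an impulse response $g$ with $q$ rows, let $H[g]$ be the Hankel operator $u\mapsto\int_0^\infty g(\cdot+t)u(t)\,dt$. Define a norm on $L_2(0,\infty;\mathbb R^q)$ by
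$$\|y\|_g^2=\|H[g]^*y\|^2+\lambda\|y\|^2 .$$
In coordinates with $Q=I$, the observability operator $\mathcal O$ is an isometry and $H[h]H[h]^*=\mathcal OP\mathcal O^*$. The same identity holds for $h\Omega_N$ and $\widehat P$. Thus $\Delta_\lambda\le\varepsilon$ is equivalent to
$$(1-\varepsilon)\|y\|_h^2\le\|y\|_{h\Omega_N}^2\le(1+\varepsilon)\|y\|_h^2\qquad\text{for all }y.\tag{B.2}$$

*Decomposition.* Let $\eta=\varepsilon/36$ and $k_j=4^j\lceil2(1+d_\lambda)/\eta^2\rceil$ for $j\ge0$. For every $k$,
$$\frac{\sigma_{k+1}^2}{\sigma_{k+1}^2+\lambda}\le\frac{d_\lambda}{k+1}.$$
For positive $k\ge2d_\lambda$, this implies $\sigma_{k+1}^2\le2\lambda d_\lambda/k$. By (F4), there are stable impulse responses $h_j$ of order at most $k_j$ with
$$\|H[h-h_j]\|_\infty\le2^{-j}\eta\sqrt\lambda .$$
We take $h_j=h$ once $k_j\ge d$. For $j\ge1$, the difference $g_j=h_j-h_{j-1}$ has order at most $2k_j$, and
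$$\|H[g_j]\|_\infty\le\beta_j:=3\cdot2^{-j}\eta\sqrt\lambda .$$
We apply Proposition B.1 to minimal realizations of $h_0$ and the $g_j$; zero responses need no estimate. Note that $\log k_0\le\log(1+d_\lambda)+c\log(1/\varepsilon)$.

*The leading part.* We have $\|H[h_0]\|_\infty^2\le2\sigma_1^2+2\lambda$, so the parameter $\nu_\lambda$ of $h_0$ is at most twice that of $h$. For large $c_0$, (3.1) allows us to apply Proposition B.1 with accuracy $\eta$ and failure probability $\delta/2$. This gives, for all $y$,
$$\big|\|y\|_{h_0\Omega_N}-\|y\|_{h_0}\big|\le\eta\|y\|_{h_0}.\tag{B.3}$$

*The remaining parts.* Apply Proposition B.1 to $g_j$ with level $\beta_j^2$, accuracy $\frac12$, failure probability $2^{-j-1}\delta$, and ensemble size $jN$. The required size is at most $cj(q+\log(k_0/\delta))$, so (3.1) suffices. We obtain $\|H[g_j\Omega_{jN}]\|_\infty^2\le2\beta_j^2$. Since $\Omega_N$ is a column submatrix of $\sqrt j\,\Omega_{jN}$,
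$$\|H[(h-h_0)\Omega_N]\|_\infty\le\sum_{j\ge1}\sqrt{2j}\,\beta_j\le9\eta\sqrt\lambda.\tag{B.4}$$

*Conclusion.* With probability at least $1-\delta$, both (B.3) and (B.4) hold. Since $\sqrt\lambda\|y\|\le\|y\|_h$, we also have $\big|\|y\|_{h_0}-\|y\|_h\big|\le\eta\|y\|_h$. The triangle inequality now gives
$$\big|\|y\|_{h\Omega_N}-\|y\|_h\big|\le(9\eta+2\eta+\eta)\|y\|_h=\frac\varepsilon3\|y\|_h .$$
This implies (B.2). The statement about the HSVs follows from (2.2). ∎
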